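# How Badly Do Global Optima of Deep ReLU Networks Fail? An Exact Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global optimum of the training cost of a deep network can have a large test error. How large is this error on random data, and can some other global optimum avoid it? We answer both questions exactly for fully connected ReLU networks of width $N$ and depth $L$, where $L\to\infty$ and $L=N^{o(1)}$. With $n$ samples, the architecture enters only through $R=\lim N^2L^2\ln N/(2n)$. We show that: 1) a training behavior and a test behavior can occur in the same network if and only if their relative entropy is at most $R$; 2) with noise-free labels, the worst global optimum has test error $1-e^{-R}$, whatever the target; 3) with noisy labels and too few units to interpolate, *all* global optima have the same test error, given by rate–distortion theory; 4) every interpolating network of minimal width has the test error of the nearest-neighbor rule. The results also hold for Parametric ReLU, and the constructions extend to Sigmoid networks.

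## 1. Introduction

Training a neural network means searching for a global optimum of a cost function. Guan [7] asked whether global optima always predict well and, if not, how badly they can fail. For training points on a grid, [7] constructs networks with zero cost that are useless away from the grid, sometimes with far fewer parameters than samples. Those small examples depend on the product structure of the grid. They leave open what happens for random samples, and whether failure is an exception among global optima or the rule.

We consider networks on $[0,1]^d$ with $L$ hidden layers of $N$ units, activation $\sigma(z)=\max(z,0)$, and one affine output. The $W$ weights and biases are arbitrary real numbers. The training set $\{(x_i,y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)\sim\pi$, where $\pi$ is a fixed law on $[0,1]^d\times\mathbb R$. We assume only that the first coordinate $t$ of $X$ has a density bounded by a constant $\rho$.

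The costs are the mean squared error (MSE), the mean absolute error (MAE) and, for labels $\pm1$, the classification error. A network $f$ predicts $+1$ where $f>0$ and $-1$ elsewhere. All limits are taken along sequences with

$$
L\to\infty,\qquad \ln L=o(\ln N),\qquad \frac Cn\to R\in(0,\infty),\qquad\text{where } C=\tfrac12N^2L^2\ln N. \tag{1.1}
$$

Since $W\sim N^2L$, the number of parameters per sample tends to zero. A network is *near-optimal* if its training cost exceeds the infimum by at most $\delta_N$, where $\delta_N\ge0$ is any prescribed sequence tending to zero. Global optima are near-optimal. "With high probability" means with probability tending to one.

Our main result, Theorem 3.1, determines all possible pairs of training and test behavior. It has the following consequences.

- For noise-free labels given by any measurable target, the test errors of the global optima fill the interval $[0,1-e^{-R}]$.
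- For noisy labels, interpolation becomes possible when $R$ passes the conditional entropy of $Y$ given $X$. Below this threshold all global optima share one explicit test error.
- For regression with Gaussian noise of variance $\tau^2$, the optimal training MSE is $\tau^2e^{-2R}$. The test residual of every near-optimal network is asymptotically Gaussian with variance $\tau^2(2-e^{-2R})$.

Earlier work gives the order of the VC dimension [1, 2] and the size needed for memorization up to logarithmic factors [14, 16]. These results do not determine the test error, which in regime (1.1) changes with the constant factor. Poor generalization of overparameterized minimizers is shown in [10]. Bounds for minimum-norm or maximum-margin shallow networks appear in [9, 11]. The closest results concern shortest descriptions. Manoj and Srebro [13] and Zhu and Srebro [17] study the limiting error of description-length rules, and Harel et al. [8] bound the error of minimal interpolating threshold networks with binary weights. We know of no earlier exact limit for the global optima of deep networks with real weights.

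Several ideas below are borrowed. Digit extraction and layerwise counting come from [1, 2]. The upper bound is a relative-entropy Occam bound [12] combined with Vapnik–Chervonenkis symmetrization. The random coding argument and the solutions of the binary and Gaussian rate–distortion problems are classical [3]. The principle that optimal codes have a prescribed distribution appears in [6, 15].

Section 2 provides two facts about capacity. Section 3 proves the main theorem and applies it to classification and function approximation. Sections 4 and 5 treat Parametric ReLU and Sigmoid networks, and Section 6 concludes.

## 2. Storing and Counting with Deep Networks

Call a sequence of networks *light* if its width is $o(N)$ and its depth is $O(1)$. As in [7], a bounded quantity $z$ is carried through a layer by one unit, as $\sigma(z+c)-c$. Networks can therefore be padded, run side by side, or composed. The following operations are light.

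1. Any function on a set of $o(N)$ integers, by piecewise linear interpolation. This includes any function of $O(1)$ bits. For integers, $\mathbf 1[a=j]=\sigma(1-|a-j|)$.
2. Selection of $z_a$ among $o(N)$ numbers with $|z_j|\le A$, through $z_a=\sum_j\sigma(z_j+A-2A|a-j|)-A$.
3. The map $z\mapsto\lfloor z\rfloor$ on $[0,N^{O(1)}]$, wherever the fractional part of $z$ is at most $1-\delta$, for any $\delta>0$.

For the third operation, remove the $O(1)$ digits of $\lfloor z\rfloor$ in base $\lceil\sqrt N\rceil$, starting with the most significant. Each digit is a sum of $O(\sqrt N)$ step functions of the current remainder. Replace a step at an integer $j$ by a ramp on $[j-\delta,j]$.

In particular, integer division by a fixed integer is exact. When we take floors of functions of $t$, we choose $\delta$ after seeing the sample. The floors are then exact at all sample points and outside a set of probability $o(1)$, which we ignore.

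The next two lemmas refine arguments of [1, 2]. We give proofs because their leading constants must agree.

**Lemma 2.1.** *Fix an integer $b\ge1$ and $\gamma>0$. For large $N$, if $Mb\ln2\le(1-\gamma)C$, then every table $T:\{0,\dots,M-1\}\to\{0,\dots,2^b-1\}$ is computed by a network of width $N$ and depth $L$.*

*Proof.* For a small $\varepsilon>0$, put

$$
K=\lfloor(1-\varepsilon)\sqrt N\rfloor,\quad m=K^2,\quad \Lambda=\lfloor(1-\varepsilon)L\rfloor,\quad r=\Big\lfloor\frac{(1-\varepsilon)\log_2N}{b}\Big\rfloor,\quad B=2^{br}.
$$

A *digit* $w\in\{0,\dots,B-1\}$ consists of $r$ *fields* of $b$ bits. We store the table in matrices $A_1,\dots,A_\Lambda\in[0,1]^{m\times m}$. Each entry of $A_\ell$ holds $\Lambda-\ell$ digits, in the form

$$
\sum_{s=1}^{\Lambda-\ell}2w_s(2B)^{-s}. \tag{2.1}
$$

The total number of fields is $m^2r\Lambda(\Lambda-1)/2\sim(1-\varepsilon)^7C/(b\ln2)$. For small $\varepsilon$ this is at least $M$.

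*Addressing.* Index rows and columns by pairs $i=(i',i'')\in\{0,\dots,K-1\}^2$. The last four base-$K$ digits of the address $a$ specify a row $i^*$ and a column $j^*$. The quotient $\lfloor a/K^4\rfloor$ takes $N^{o(1)}$ values, and specifies a matrix $A_{\ell^*}$, a digit position and a field. A light network computes all of these.

*Reading an entry.* Let $\Delta(i,j)\in\{0,1,2\}$ count the coordinates in which $i$ and $j$ differ. For $0\le\ell\le\Lambda$, define

$$
c_\ell[i]=\begin{cases}1-2\Delta(i,j^*),&\ell=\ell^*-1,\\ 1-2\Delta(i,i^*),&\ell=\ell^*,\\ -1,&\text{otherwise.}\end{cases}
$$

We can write $c_\ell[i]=u_\ell[i']+u'_\ell[i'']$, where each summand is a function of $O(1)$ equality tests on the address. There are $O(KL)=o(N)$ summands. Compute them and the indicators $\mathbf 1[\ell=\ell^*]$ in advance, and carry them forward.

Layer $\ell$ contains $m$ *memory units*

$$
\mathbf h_\ell=\sigma(\mathbf z_\ell),\qquad \mathbf z_0=c_0,\qquad \mathbf z_\ell=c_\ell+\eta A_\ell\mathbf h_{\ell-1},\qquad \eta=\frac1{4m}. \tag{2.2}
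$$

By induction, $\|\mathbf h_\ell\|_\infty\le2$ and $\|\mathbf z_\ell-c_\ell\|_\infty\le\frac12$, so $\mathbf z_\ell$ has the signs of $c_\ell$. Hence

$$
\mathbf h_{\ell^*-1}=\mathbf e_{j^*},\qquad \mathbf h_{\ell^*}=(1+\eta A_{\ell^*}[i^*,j^*])\,\mathbf e_{i^*},
$$

and all other $\mathbf h_\ell$ vanish. The affine function of layer $\ell$

$$
o_\ell=\eta^{-1}\Big(\sum_i\mathbf h_\ell[i]-\mathbf 1[\ell\in\{\ell^*-1,\ell^*\}]\Big)
$$

therefore equals $A_{\ell^*}[i^*,j^*]$ if $\ell=\ell^*$, and zero otherwise.

*Extracting digits.* Let $S$ be a continuous function on $[0,1]$, affine between consecutive multiples of $1/(2B)$, with

$$
S(v)=2Bv-2w\quad\text{on }\Big[\frac{2w}{2B},\frac{2w+1}{2B}\Big],\qquad 0\le w<B.
$$

Then $S(0)=0$, and $S$ deletes the leading digit of (2.1). Both $S(v)$ and the $r$ fields of the leading digit are affine combinations of the $2B$ units $\sigma(v-j/(2B))$, $0\le j<2B$.

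Put $v_0=0$ and $v_\ell=S(v_{\ell-1})+o_\ell$, placing these $2B$ units in layer $\ell$. Layer $\ell^*+s$ then reveals digit $s$ of the selected entry. Carry the $r\Lambda$ fields produced by all layers to the end, and select the requested one.

The width is $m+2B+o(N)\le N$, and the depth is $\Lambda+O(1)\le L$. ∎

**Lemma 2.2.** *Let $W\le M\le N^{2+o(1)}$. For any inputs $x_1,\dots,x_M$ and thresholds $c_1,\dots,c_M$, the networks produce at most $e^{(1+o(1))C}$ vectors $(\mathbf 1[f(x_i)>c_i])_{i\le M}$.*

*Proof.* We use the following form of Warren's bound [1, 2]. If $p_1,\dots,p_s$ are polynomials of degree at most $D$ in $k\le s$ variables, then $(\mathbf 1[p_i>0])_{i\le s}$ takes at most $2(2esD/k)^k$ values.

Let $W_\ell$ count the parameters in the first $\ell$ layers. Fix the activation pattern of the earlier layers on all $M$ inputs. The $MN$ preactivations of layer $\ell$ are then polynomials of degree at most $\ell$ in $W_\ell$ variables. So the number of vectors is at most

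$$
2\Big(\frac{2eM(L+1)}W\Big)^{W}\prod_{\ell=1}^L2\Big(\frac{2eMN\ell}{W_\ell}\Big)^{W_\ell}.
$$

For $\ell\ge2$ we have $W_\ell\ge N^2$, so the base is at most $N^{1+o(1)}$. Also $\sum_\ell W_\ell\sim N^2L^2/2$. The remaining factors have logarithm $O(W\ln N)=o(C)$. ∎

## 3. Global Optima of Networks with ReLU Activation Functions

### 3.1 All Possible Training and Test Behaviors

For a network $f$, let $P_f$ be the empirical law of $(x_i,y_i,f(x_i))$. Let $Q_f$ be the law of $(X,Y,f(X))$ for a fresh sample. We regard both as measures on the compact space $[0,1]^d\times[-\infty,\infty]^2$, and fix a metric for weak convergence of pairs of measures.

Let $\mathcal Q$ be the set of laws $\pi(dx,dy)\,q(dz\mid x)$, that is, the test behaviors of randomized predictors. With $\mathrm{KL}$ denoting relative entropy in nats, define

$$
\mathcal K_R=\{(P,Q):\ P\text{ has }(x,y)\text{-marginal }\pi,\ \ Q\in\mathcal Q,\ \ \mathrm{KL}(P\|Q)\le R\}.
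$$

**Theorem 3.1.** *Under (1.1), the set $\{(P_f,Q_f)\}$, taken over all networks of width $N$ and depth $L$, converges in probability to the compact set $\mathcal K_R$ in Hausdorff distance.*

*Proof.* **Step 1: every network is close to $\mathcal K_R$.** Fix a continuous function $\varphi$ and $\gamma>0$. We claim that, with high probability,

$$
P_f\varphi-\ln Q_fe^\varphi\le R+\gamma\quad\text{for all }f. \tag{3.1}
$$

Choose $\varphi'$ within $\gamma/8$ of $\varphi$ in the supremum norm, depending on $z$ only through finitely many tests $z>c$. Enlarge the sample to $M=\lceil n\ln N\rceil$ independent points, and let $\bar P_f$ be the empirical law on the enlarged sample.

Suppose that some $f$, chosen from the first $n$ points, violates (3.1). Since $n/M\to0$, Chebyshev's inequality gives $\ln\bar P_fe^{\varphi'}\le\ln Q_fe^{\varphi'}+\gamma/4$ with conditional probability at least $\frac12$. It therefore suffices to bound the probability that

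$$
P_f\varphi'-\ln\bar P_fe^{\varphi'}>R+\gamma/2\quad\text{for some }f.
$$

Condition on the unordered enlarged sample. By Lemma 2.2, the vector $(\varphi'(x_i,y_i,f(x_i)))_{i\le M}$ takes at most $e^{(1+o(1))C}$ values. The training set is a uniformly random subset of size $n$. For each vector, Maclaurin's inequality gives $\mathbb E\,e^{nP_f\varphi'}\le(\bar P_fe^{\varphi'})^n$. By Markov's inequality and a union bound, the probability is at most $e^{(1+o(1))C-n(R+\gamma/2)}\to0$. This proves (3.1).

Next, $\mathcal Q$ is closed. A law with marginal $\pi$ belongs to it exactly when $Q[a(x,z)b(y)]=Q[a(x,z)\bar b(x)]$ for all continuous $a,b$, where $\bar b(x)=\mathbb E[b(Y)\mid X=x]$. This identity passes to weak limits, because $\bar b$ can be approximated by continuous functions in $L^1$ of the fixed law of $X$.

By the Donsker–Varadhan formula, $\mathrm{KL}(P\|Q)=\sup_\varphi(P\varphi-\ln Qe^\varphi)$ over continuous $\varphi$. So $\mathcal K_R$ is closed, hence compact. A pair outside it violates one of the three defining conditions. By the law of large numbers, the closedness of $\mathcal Q$, or (3.1), that pair has a neighborhood which with high probability contains no $(P_f,Q_f)$. Finitely many such neighborhoods cover the complement of any open neighborhood of $\mathcal K_R$.

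By compactness, it remains to approximate one given pair $(P,Q)\in\mathcal K_R$.

**Step 2: reduction to finitely many small networks.** Let $V$ be uniform on $[0,1]$. Choose a measurable $\zeta$ such that $\zeta(x,V)$ has law $q(\cdot\mid x)$. On triples $(x,y,v)$, define

$$
\tilde Q=\pi\otimes\mathrm{Leb},\qquad d\tilde P=\frac{dP}{dQ}(x,y,\zeta(x,v))\,d\tilde Q.
$$

Under these two laws, $(X,Y,\zeta(X,V))$ has law $Q$ and $P$ respectively, and $\mathrm{KL}(\tilde P\|\tilde Q)\le R$.

Approximate $\zeta$ in $\tilde Q$-probability by a real continuous function. By uniform continuity and universal approximation, approximate that function by $\zeta_{\lceil Jv\rceil}(x)$, where $\zeta_1,\dots,\zeta_J$ are fixed networks with one hidden layer. Since $\tilde P\ll\tilde Q$, these are also approximations in $\tilde P$-probability.

Let $p(u\mid x,y)$ be the conditional law of $\lceil JV\rceil$ under $\tilde P$, mixed with a small multiple of the uniform law. Then $p$ is bounded below by a positive constant. By data processing and convexity,

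$$
R':=\mathbb E\,\kappa(X,Y)<R,\qquad \kappa(x,y):=\sum_up(u\mid x,y)\ln\big(Jp(u\mid x,y)\big).
$$

We may thus assume that both $P$ and $Q$ are laws of $(X,Y,\zeta_U(X))$. Under $P$, the index $U$ has conditional law $p$. Under $Q$, it is uniform and independent of $(X,Y)$.

**Step 3: an address nearly independent of the data.** Let $s$ be the fractional part of $Nt$. Its density is at most $\rho$. For each bounded measurable $\varphi(x,y)$,

$$
\sup_{|u|\le1}\Big|\mathbb E[\varphi(X,Y)u(s)]-\mathbb E\varphi\int_0^1u\Big|\to0, \tag{3.2}
$$

where the supremum is over measurable $u$. Indeed, let $w(t)$ be $\mathbb E[\varphi\mid t]$ times the density of $t$. The first expectation is $\int uw_N$, where $w_N(s)=N^{-1}\sum_{0\le i<N}w((i+s)/N)$. For continuous $w$, the functions $w_N$ converge uniformly to $\int w$. The map $w\mapsto w_N$ is a contraction of $L^1$, so convergence in $L^1$ holds for every $w$.

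**Step 4: random coding.** Fix a finite set $\Phi$ of continuous functions bounded by $1$, and a small $\gamma$ with $R'+4\gamma<R$. Take a large constant $k$, and put

$$
M=\lceil n/k\rceil,\qquad b=\lceil k(R'+3\gamma)/\ln2\rceil .
$$

Then take a large constant $G$. Cut the range $[0,1)$ of $s$ into $M$ equal bins, and each bin into $G$ equal cells. Draw $2^b$ independent uniform *codewords* from $\{1,\dots,J\}^G$.

A table $T$ will assign one codeword to each bin. Let $u(s)$ be the symbol of that codeword at the cell containing $s$, and put

$$
f(x)=\zeta_{u(s)}(x).
$$

For large $k$ and $n$ we have $Mb\ln2\le(R'+4\gamma)n$. By Lemma 2.1, $T$ fits in width $(1-\varepsilon)N$ and depth $(1-\varepsilon)L$ for some $\varepsilon>0$. All other operations are light, so $f$ belongs to our architecture.

Call a bin *good* if:

- it contains between $(1-\gamma)k$ and $2k$ sample points;
- the sum of $\kappa$ over these points is at most $k(R'+\gamma)$;
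- these points lie in distinct cells.

Apply (3.2) to $\varphi=1$ and $\varphi=\kappa$. In all but $o(M)$ bins, the count has mean $k+o(1)$ and the sum has mean $kR'+o(1)$. Both have variance $O(k)$. Such a bin fails to be good with probability at most $O(1/(\gamma^2k))+\rho^2k^2/G$.

Consider a good bin with sample indices $I$. Call a sequence $(u_i)_{i\in I}$ *typical* if

$$
\Big|\sum_{i\in I}\Big(F(x_i,y_i,u_i)-\sum_up(u\mid x_i,y_i)F(x_i,y_i,u)\Big)\Big|\le\gamma k
$$

for $F=\ln(Jp(u\mid x,y))$ and for each $F=\varphi(x,y,\zeta_u(x))$ with $\varphi\in\Phi$. For large $k$, Chebyshev's inequality shows that typical sequences have probability at least $\frac12$ under $\prod_ip(\cdot\mid x_i,y_i)$. Each of them satisfies

$$
\prod_{i\in I}p(u_i\mid x_i,y_i)\le J^{-|I|}e^{k(R'+2\gamma)}.
$$

A uniform sequence is therefore typical with probability at least $\frac12e^{-k(R'+2\gamma)}$. The codewords give $2^b\ge e^{k(R'+3\gamma)}$ independent uniform sequences. The probability that none is typical is at most $\exp(-e^{\gamma k}/2)$.

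Let $T$ choose a typical codeword in every good bin that has one, and call these bins *successful*. Elsewhere choose any codeword. For large $k$, $G$ and $N$, the expected fraction of unsuccessful bins is at most $\gamma^2$. With probability at least $1-\gamma$, this fraction is at most $\gamma$, and the successful bins then contain at least $(1-2\gamma)n$ points. Summing the typicality bounds and using the law of large numbers, we get

$$
|P_f\varphi-P\varphi|\le6\gamma+o(1),\qquad\varphi\in\Phi,
$$

with probability at least $1-\gamma-o(1)$.

For large $G$, with probability at least $1-\gamma$, every symbol has frequency within $\gamma/J$ of $1/J$ in every codeword. The set $\{s:u(s)=j\}$ then has length within $\gamma/J$ of $1/J$, whatever $T$ is. Applying (3.2) to each $\varphi(x,y,\zeta_j(x))$ gives $|Q_f\varphi-Q\varphi|\le\gamma+o(1)$. Since $\gamma$ and $\Phi$ are arbitrary, the proof is complete. ∎

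To pass to global optima, we use the Gibbs variational principle. Let $\ell(y,z)\ge0$ be a loss and let $\lambda>0$. Applying the principle for each $(x,y)$ gives

$$
\lambda P\ell+\mathrm{KL}(P\|Q)\ge\Psi(q):=-\mathbb E\ln\int e^{-\lambda\ell(Y,z)}q(dz\mid X). \tag{3.3}
$$

Equality holds for the *tilt* $P(dz\mid x,y)\propto e^{-\lambda\ell(y,z)}q(dz\mid x)$.

**Lemma 3.2.** *Suppose that $q^*$ is the almost everywhere unique minimizer of $\Psi$, that $\Psi(q^*)<\infty$, and that its tilt satisfies $\mathrm{KL}(P^*\|Q^*)=R$. Then $P\ell\ge P^*\ell$ on $\mathcal K_R$, and equality forces $Q=Q^*$. The same holds if $z$ is restricted throughout to a closed set.*

*Proof.* We have $\lambda P\ell+R\ge\Psi(q)\ge\Psi(q^*)=\lambda P^*\ell+R$. ∎

Below we work on events of high probability on which the Hausdorff distance in Theorem 3.1 tends to zero. There, every subsequential limit of pairs $(P_f,Q_f)$ lies in $\mathcal K_R$. Arguments about such limits give convergence in probability, uniformly over the networks considered.

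### 3.2 Binary Classification

Let $Y\in\{-1,1\}$. Let $\nu(x)\le\frac12$ be the conditional probability of the less likely label. Write $h$ for the binary entropy in nats, and put $H=\mathbb E\,h(\nu(X))$.

A randomized predictor that disagrees with a fixed Bayes rule with probability $\beta(x)$ has test error

$$
\mathrm{err}(\beta)=\mathbb E[\nu+(1-2\nu)\beta].
$$

**Theorem 3.3.** *(a) Let $R<H$, and let $\theta\in(0,\frac12)$ be the unique solution of $\mathbb E\,(h(\nu)-h(\theta))_+=R$. The minimal training error converges in probability to $\mathbb E\min(\nu,\theta)$. Uniformly over all networks that are near-optimal for the classification error, the test error converges in probability to*

$$
\mathbb E\,\nu+\frac{\mathbb E[(1-2\nu)(\nu-\theta)_+]}{1-2\theta}.
$$

*(b) Let $R>H$. With high probability, the MSE, the MAE and the classification error all have minimum zero. For each of these costs, the set of test errors of its global optima converges in probability, in Hausdorff distance, to the interval*

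$$
I_R=\big\{\mathrm{err}(\beta):\ \mathbb E[-\nu\ln\beta-(1-\nu)\ln(1-\beta)]\le R\big\}.
$$

*Proof.* As $a\to\infty$, the network $a^2f-a$ tends pointwise to $\pm\infty$ according to the prediction of $f$. So for the necessary conditions it suffices to consider pairs in $\mathcal K_R$ supported on $z=\pm\infty$. The classification loss is continuous at every point of their support, and $q$ is described by a function $\beta$.

(a) Take $\lambda=\ln((1-\theta)/\theta)$ and write $v=\theta+(1-2\theta)\beta\in[\theta,1-\theta]$. Direct substitution gives

$$
\Psi(q)=\mathbb E[-\nu\ln v-(1-\nu)\ln(1-v)]+\ln(1-\theta).
$$

The unique minimizer is $v=\max(\nu,\theta)$, that is, $\beta^*=(\nu-\theta)_+/(1-2\theta)$.

Where $\nu\le\theta$, its tilt has conditional error $\nu$ and conditional relative entropy $0$. Where $\nu>\theta$, these are $\theta$ and $h(\nu)-h(\theta)$. Hence $\mathrm{KL}(P^*\|Q^*)=R$ and $P^*\ell=\mathbb E\min(\nu,\theta)$.

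By Theorem 3.1, networks attain this training error in the limit. By Lemma 3.2, they cannot do better, and every limit of near-optimal networks has $Q=Q^*$. Its test error is $\mathrm{err}(\beta^*)$.

(b) If $P$ has zero error, then $z$ is determined by $y$, and

$$
\mathrm{KL}(P\|Q)=\mathbb E[-\nu\ln\beta-(1-\nu)\ln(1-\beta)]. \tag{3.4}
$$

So all limiting test errors of networks with zero training error lie in $I_R$. This set is an interval because (3.4) is convex in $\beta$.

Conversely, take $\beta$ for which (3.4) is at most $R$. Its value at $\beta=\nu$ is $H<R$, so after moving $\beta$ slightly toward $\nu$ it is less than $(1-\varepsilon)^4R$ for some $\varepsilon>0$. Theorem 3.1 gives a network $f$ of width $(1-\varepsilon)N$ and depth $(1-\varepsilon)L$ with test error $\mathrm{err}(\beta)+o(1)$. It misclassifies a set $E$ of $o(n)$ sample points. We correct these points in the remaining width, following the idea of the Bloomier filter [4].

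Choose $c_0\in(0,1)$ so small that a table with $M=\lceil c_0n\rceil$ two-bit entries fits in width $\varepsilon N/5$ and depth $L/2$. Use four such tables, addressed by the first four base-$M$ digits of $t$. For a set $T$ of sample points, let $\Gamma(T)$ be the set of table entries that they address.

The probability that some $T$ of size $v\le M$ has $|\Gamma(T)|\le2v$ is at most

$$
\binom nv\binom{4M}{2v}\Big(\rho\Big(\frac{2v}M\Big)^4\Big)^v\le\Big(\frac{c_1v}n\Big)^v,\qquad c_1=\frac{64e^3\rho}{c_0^2}.
$$

The sum over $1\le v\le n/(2c_1)$ tends to zero, since each term tends to zero and is at most $2^{-v}$. Thus, with high probability,

$$
|\Gamma(T)|>2|T|\quad\text{whenever }1\le|T|\le n/(2c_1). \tag{3.5}
$$

Use the first bit of each entry to mark $\Gamma(E)$. Let $E'\supseteq E$ consist of the sample points whose four entries are all marked. Then $|E'|\le2|E|$. This is clear if $E$ is empty. Otherwise, a subset of $E'$ of size $2|E|$ would violate (3.5), because $|\Gamma(E)|\le4|E|$.

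By (3.5), every nonempty subset of $E'$ has an entry addressed by exactly one of its points. The incidence vectors of the points of $E'$ are therefore linearly independent over $\mathbb F_2$. We can choose the second bits so that, at each point of $E'$, the parity of its four bits encodes its label.

Output this parity label wherever all four entries are marked. Elsewhere output $a^2f-a$ clipped to $[-1,1]$, with $a$ large. The new network equals $y_i$ at every $x_i$, so all three costs vanish. Its prediction differs from that of $f$ with probability at most $\rho|E|/M+o(1)=o(1)$. Applying this to a finite net of $I_R$ completes the proof. ∎

**Corollary 3.4.** *If $Y=g(X)$ for a measurable $g:[0,1]^d\to\{-1,1\}$, the largest test error of a global optimum converges in probability to $1-e^{-R}$.*

*Proof.* Here $\nu=0$ and $H=0$. By Jensen's inequality, $\mathbb E[-\ln(1-\beta)]\le R$ implies $\mathbb E\beta\le1-e^{-R}$. Constant functions $\beta$ give $I_R=[0,1-e^{-R}]$. ∎

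In particular, the grid in [7] is not needed. Take the half-cube labels of [7], independent uniform samples, and $R=5$. Some global optimum is wrong on more than 99% of the cube, although $W/n\to0$. A simple target gives no protection, since the limit is the same for every target.

**Corollary 3.5.** *Let $L\to\infty$ with $L=n^{o(1)}$, and let $N_n$ be the least width that allows zero training error. Then $N_n^2L^2\ln N_n/(2n)\to H$ in probability. Uniformly over the networks of width $N_n$ with zero training error, the test error converges in probability to $2\,\mathbb E[\nu(1-\nu)]$.*

*Proof.* For $R>0$, choose deterministic widths $N(R)$ satisfying (1.1). By Theorem 3.3, with high probability $N_n>N(R)$ if $R<H$, and $N_n\le N(R)$ if $R>H$. This proves the first claim.

A narrower network is also a network of width $N(R)$, so the limiting test errors lie in $I_R$ for every $R>H$. By Pinsker's inequality, the constraint defining $I_R$ implies $\mathbb E|\beta-\nu|\le\sqrt{(R-H)/2}$. Hence $I_R$ shrinks to $\mathrm{err}(\nu)=2\,\mathbb E[\nu(1-\nu)]$ as $R\downarrow H$. ∎

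This limit is the asymptotic error of the nearest-neighbor rule [5].

**Example 3.6.** Suppose that the labels of any target are flipped independently with probability $0.1$. Then $H\approx0.325$, and Theorem 3.3 gives the following values.

| $R$ | $\to0$ | $0.127$ | $\to H$ | $\ln2$ |
|---|---|---|---|---|
| Minimal training error | $0.1$ | $0.05$ | $0$ | $0$ |
| Test errors of the global optima | $0.1$ | $0.144$ | $0.18$ | $[0.101,\,0.5]$ |

### 3.3 Function Approximation

**Theorem 3.7.** *Let $Y=g(X)+\xi$, where $g$ is bounded and measurable, and $\xi\sim\mathcal N(0,\tau^2)$ is independent of $X$, with $\tau>0$. The infimum of the training MSE converges in probability to $D=\tau^2e^{-2R}$. Uniformly over all near-optimal networks, $Q_f$ converges in probability to the law of*

$$
(X,\ Y,\ g(X)+\xi'),\qquad \xi'\sim\mathcal N(0,\tau^2-D)\text{ independent of }(X,Y).
$$

*In particular, with high probability they all have test MSE at least $\tau^2(2-e^{-2R})-o(1)$.*

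*Proof.* Let $\ell=(y-z)^2\in[0,\infty]$ for finite $y$, and $\ell=0$ for infinite $y$. This function is lower semicontinuous. Take $\lambda=1/(2D)$, and let $\phi_D$ be the density of $\mathcal N(0,D)$. Then

$$
\Psi(q)=\mathbb E\big[-\ln\big(q(\cdot\mid X)*\phi_D\big)(Y)\big]-\tfrac12\ln(2\pi D),
$$

where any mass of $q$ at $\pm\infty$ is dropped. The cross-entropy is minimal exactly when $q(\cdot\mid x)*\phi_D$ is the density of $\mathcal N(g(x),\tau^2)$ for almost every $x$. Taking Fourier transforms shows that the unique minimizer is $q^*(\cdot\mid x)=\mathcal N(g(x),\tau^2-D)$.

Under its tilt $P^*$, the output $Z$ has conditional law $q^*$, and $Y-Z\sim\mathcal N(0,D)$ is independent of $(X,Z)$. Hence $P^*\ell=D$ and $\mathrm{KL}(P^*\|Q^*)=\frac12\ln(\tau^2/D)=R$. By Lemma 3.2 and lower semicontinuity, the training MSE is at least $D-o(1)$.

For the matching bound, apply Theorem 3.1 with depth $L-1$ to obtain $P_f\to P^*$. Use the last layer to clip $f$ to $[-A,A]$. The empirical second moments of $Y$ converge, so the training MSE of the clipped network tends to $P^*(y-\mathrm{clip}_Az)^2$. This tends to $D$ as $A\to\infty$.

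Every limit of near-optimal networks thus has $P\ell\le D$, and so $Q=Q^*$ by Lemma 3.2. The last claim follows from $Q^*\ell=2\tau^2-D$ and lower semicontinuity. ∎

**Remark 3.8.** For small $R$, the training MSE is about $\tau^2(1-2C/n)$, and the limiting test residual has variance about $\tau^2(1+2C/n)$. These are the values for linear least squares with $2C\sim WL\ln N$ parameters. Each weight counts as $L\ln N$ degrees of freedom.

## 4. Networks with Parametric ReLU Activation Functions

Let $\psi(z)=\alpha z+(1-\alpha)\sigma(z)$, with a fixed $\alpha\ne1$.

**Proposition 4.1.** *All results of Section 3 hold for the activation $\psi$, with the same $C$.*

*Proof.* The proof of Lemma 2.2 is unchanged. For bounded $z$ and large $c$,

$$
z=\psi(z+c)-c,\qquad \sigma(z)=\frac{\psi(z)-\alpha z}{1-\alpha}.
$$

So two $\psi$-units replace one ReLU unit. This handles everything except the memory units, since the other units number $o(N)$ per layer.

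In place of (2.2), use the units $\psi(\mathbf z_\ell)$, where $\mathbf z_0=c_0$ and

$$
\mathbf r_\ell=\frac{\psi(\mathbf z_\ell)-\alpha c_\ell}{1-\alpha}=\sigma(\mathbf z_\ell)+\frac{\alpha}{1-\alpha}(\mathbf z_\ell-c_\ell),\qquad \mathbf z_\ell=c_\ell+\eta A_\ell\mathbf r_{\ell-1}.
$$

For small enough $\eta$, induction gives $\|\mathbf r_\ell\|_\infty\le2$, and $\mathbf z_\ell$ has the signs of $c_\ell$. Then $\mathbf r_\ell=0$ for $\ell<\ell^*-1$, and $\mathbf r_{\ell^*-1}=\mathbf e_{j^*}$. The vectors $\sigma(\mathbf z_\ell)$ are therefore the vectors $\mathbf h_\ell$ of Lemma 2.1.

With one more unit carrying $\sum_i\mathbf z_\ell[i]$, the sum $\sum_i\sigma(\mathbf z_\ell[i])$ is an affine function of layer $\ell$. So $o_\ell$ is available as before, and Lemma 2.1 holds. ∎

## 5. Networks with Sigmoid Activation Functions

Let $\varsigma(z)=1/(1+e^{-z})$. Here we obtain only the existence statements.

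**Proposition 5.1.** *Under (1.1), with high probability every pair in $\mathcal K_R$ is within $o(1)$ of $(P_f,Q_f)$ for a Sigmoid network $f$. For binary labels with $R>H$, every point of $I_R$ is within $o(1)$ of the test error of a Sigmoid network with zero training error and arbitrarily small MSE and MAE.*

*Proof.* Call a map a *limit layer* if it is a pointwise limit of Sigmoid networks with one hidden layer of width at most $N$. Under any finite measure, a composition of $L$ limit layers is a limit in measure of Sigmoid networks of depth $L$. To see this, replace the last layer by a close approximant. The approximant is continuous, so the preceding layer can be replaced next, and so on.

We apply this fact to the sum of the law of $X$ and the counting measure on the sample. It suffices to build the functions of Section 3 from limit layers.

As $a\to\infty$, we have $4a(\varsigma(z/a)-\frac12)\to z$ and $\varsigma(a^2z-a)\to\mathbf 1[z>0]$. For $\chi\in\{0,1\}$,

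$$
4a\big(\varsigma(z/a-a(1-\chi))-\chi/2\big)\to\chi z.
$$

A ReLU unit thus costs two layers and $O(1)$ units, and light networks stay light.

In Lemma 2.1, the leading digit of $v$ is $w=\sum_{j=1}^{B-1}\mathbf 1[2Bv>2j-\frac12]$. Its fields and $S(v)=2Bv-2w$ are affine in these steps and $v$. So each digit still needs only one layer.

Finally, append a digit $1$ to each number (2.1), so that it lies in $(0,1)$. Let $A'_\ell=\varsigma^{-1}(A_\ell)$ entrywise, and replace (2.2) by

$$
\mathbf h_\ell=\lim_{a\to\infty}\varsigma\big(a(c_\ell-\mathbf 1[\ell=\ell^*])+A'_\ell\mathbf h_{\ell-1}\big),
$$

omitting the last term for $\ell=0$. Then $\mathbf h_{\ell^*-1}=\mathbf e_{j^*}$, $\mathbf h_{\ell^*}=A_{\ell^*}[i^*,j^*]\mathbf e_{i^*}$, and all other $\mathbf h_\ell$ vanish. Take $o_\ell=\sum_i\mathbf h_\ell[i]-\mathbf 1[\ell=\ell^*-1]$. ∎

## 6. Conclusions

Deep ReLU networks act on random data as optimal lossy codes with $\frac12N^2L^2\ln N$ nats. This determines how badly their global optima fail. With clean labels, the worst one has test error $1-e^{-R}$. With noisy labels below the interpolation threshold, every global optimum must spend the whole capacity on the noise, and all of them have the same test error.

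The results have three limitations. They are asymptotic, and do not give exact values at a fixed small depth or at depth polynomial in the width. They concern unregularized costs and weights of unrestricted precision, and say nothing about which networks gradient descent finds. For Sigmoid networks we have no counterpart of Lemma 2.2, so we make no claim about all global optima in that case.
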